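\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\conv}{\overline{\mathrm{conv}}\,}

\begin{document}

\title{Rate Region for Indirect Multiterminal Source Coding in Federated Learning with Correlated and Non-Gaussian Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL), a server forms an unbiased estimate of a $P$-dimensional gradient from compressed noisy copies held by $K$ devices. Zhang, Tao and Wang characterized the rate region of this CEO problem for Gaussian gradients and noises with independent coordinates. We allow an arbitrary gradient distribution and Gaussian noises with arbitrary covariance matrices. For a Gaussian gradient with any covariance, we determine the entire rate region whenever the distortion is below an explicit threshold. The threshold does not depend on the gradient covariance, reaches beyond the high-resolution regime when $K$ is large, and is infinite for independent coordinates. For every gradient distribution with finite variance and every distortion, we determine the region to within $\frac{3P}{2}\log(11\kappa)$ nats in total over all devices, where $\kappa$ is the ratio of the largest to the smallest noise eigenvalue. The logarithmic dependence on $\kappa$ is necessary for the scheme we use. Finally, for the proportional noise covariances of minibatch SGD, we find the sum-rate-distortion function at all distortions, exactly for Gaussian gradients and within half a bit per dimension in general.
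\end{abstract}

\section{Introduction}
Federated learning (FL) \cite{mcmahan} trains a model on data that stay on many edge devices. At each iteration the devices upload stochastic gradients, and this upload often limits the speed of training. The server does not need the individual gradients. It needs one unbiased estimate of the global gradient, with small variance. Zhang, Tao and Wang \cite{ztw} modelled this task as a CEO problem with an unbiasedness constraint. Building on the scalar theory \cite{oohama98,oohama05,ptr}, they identified its rate region with a Gaussian Berger--Tung region. Their theorem and its extended version \cite{ztwx} assume that the gradient is Gaussian and that all covariance matrices are diagonal.

Both assumptions are hard to remove, even without unbiasedness. For general covariance matrices, Wang and Chen \cite{wangchen} and Ekrem and Ulukus \cite{ekrem} gave outer bounds, and \cite{wangchen} proves tightness at high resolution. Matching conditions for agents with scalar observations appear in \cite{oohama10,yangxiong}. Xu and Wang \cite{xuwang} state that Gaussian Berger--Tung coding is always optimal under a trace constraint. That statement cannot hold without a restriction, because of the lattice gain found by Krithivasan and Pradhan \cite{kp}; see Remark~\ref{rem:xw}. For non-Gaussian scalar sources, Eswaran and Gastpar \cite{eg} gave inner and outer bounds. Their gap depends on the source and is unbounded as its entropy power tends to zero.

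This paper treats correlated and non-Gaussian gradients under the unbiasedness constraint. Its contributions are as follows.
\begin{itemize}
\item\emph{Exact rate region:} For a Gaussian gradient and arbitrary, possibly noncommuting, covariance matrices, we find the entire region at all distortions below an explicit threshold (Theorem~\ref{thm:exact}). The region of \cite{ztw}, at all distortions, is a special case.
\item\emph{Rate region for every gradient distribution:} We find the region up to an additive gap that does not depend on the gradient distribution, the distortion or the number of devices (Theorem~\ref{thm:gap}). The gap is a total over all devices.
\item\emph{Communication efficiency:} For minibatch noise, we find the sum-rate-distortion function exactly for Gaussian gradients, and within half a bit per dimension for all others (Theorem~\ref{thm:sum}).
\end{itemize}
Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the semidefinite order.

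\section{Federated Learning}
\subsection{System Model}
The devices in $\cK=\{1,\dots,K\}$ jointly minimize a loss over $\mathbb R^P$. Fix an iteration, and let $G$ be the gradient of the loss at the current model. Device $k$ computes a minibatch gradient $G_k=G+N_k$ and sends a description of it. The server forms an estimate $\hat G$ and takes a step along $-\hat G$.

If all devices sample from one population, the covariance of $N_k$ is a common matrix divided by the batch size of device $k$. We call noise covariances \emph{proportional} if they are scalar multiples of one matrix. That matrix need not be diagonal, and need not commute with the covariance of $G$.

\subsection{Convergence Rate}
Consider a convex $L$-smooth loss on a convex set of radius $A$. With unbiased gradient estimates of variance at most $D$, projected SGD reaches expected excess loss at most $A\sqrt{2D/T}+LA^2/T$ in $T$ iterations \cite[Thm.~6.3]{bubeck}. This bound depends on the code only through unbiasedness and $D$. We therefore seek the rates at which these two requirements can be met.

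\section{Multi-terminal Source Coding Problem in FL}
\subsection{Gradient Distribution}
\subsubsection{Global Gradient}
The vector $G$ has any distribution on $\mathbb R^P$ with $\E\|G\|^2<\infty$. It may be sparse or discrete, and its coordinates may be dependent.

\subsubsection{Local Gradients}
The noises $N_k\sim\cN(0,\Sigma_k)$, with $\Sigma_k\succ0$, are independent of each other and of $G$. We write
\begin{equation}
\alpha=\min_k\lambda_{\min}(\Sigma_k),\qquad \beta=\max_k\lambda_{\max}(\Sigma_k),\qquad \kappa=\beta/\alpha .
\end{equation}

\subsection{Problem Formulation}
A code acts on $n$ independent copies of $(G,G_1,\dots,G_K)$. All parties share a random seed $S$, independent of the gradients. Device $k$ sends a binary string $M_k=\phi_k(G_k^n,S)$ from a set that is prefix-free for each value of $S$. The server outputs $\hat G^n=\psi(M_1,\dots,M_K,S)$.

A tuple $R=(R_1,\dots,R_K)$ is \emph{achievable} at distortion $D$ if there is a code in which each $M_k$ has expected length at most $nR_k/\log2$ and
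\begin{equation}\label{eq:unb}
\E[\hat G^n\mid G^n=g^n]=g^n\ \text{ for every }g^n\in\mathbb R^{nP},\qquad \frac1n\E\|\hat G^n-G^n\|^2\le D .
\end{equation}
The first expectation is over the noises and the seed, and must converge absolutely. The rate region $\cR_\star(D)$ is the closure of the set of achievable tuples. It is convex by time sharing.

\begin{remark}
The definition in \cite{ztw} uses deterministic codes with finitely many messages. Such a code has bounded output, so it cannot satisfy \eqref{eq:unb} exactly; the same obstruction is noted in \cite[App.~F]{jiang}. We therefore allow variable lengths and a seed. Our converses hold for this larger class of codes, and our codes satisfy \eqref{eq:unb} exactly.
\end{remark}

\section{Rate Region Results}
For matrices $0\preceq B_k\prec\Sigma_k^{-1}$ and $T\succeq0$, define
\begin{equation}
r_k(B_k)=-\tfrac12\log\det(I-\Sigma_kB_k),\qquad \iota(T)=I(G;T^{1/2}G+Z),
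\end{equation}
where $Z\sim\cN(0,I)$ is independent of $G$. If $G\sim\cN(0,\Sigma_X)$, then $\iota(T)=\frac12\log\det(I+\Sigma_XT)$. For rates and matrices, a set in the subscript denotes a sum, as in $B_\cA=\sum_{k\in\cA}B_k$, and we abbreviate $B=B_\cK$. Call $(B_1,\dots,B_K)$ \emph{$D$-admissible} if $B\succ0$ and $\tr B^{-1}\le D$. Let
\begin{equation}\label{eq:poly}
\cP(B_1,\dots,B_K)=\Big\{R:\ R_\cA\ge\sum_{k\in\cA}r_k(B_k)+\iota(B)-\iota(B_{\cA^c})\ \ \forall\cA\subseteq\cK\Big\}.
\end{equation}
The Gaussian Berger--Tung region $\cR_N(D)$ is the closure of the union of the sets \eqref{eq:poly} over all $D$-admissible tuples.

Define a threshold by $D_0=\infty$ if $P=1$, and otherwise by
\begin{equation}\label{eq:D0}
D_0=\max\Big\{\frac{\alpha}{2\kappa},\ \frac{P\alpha}{5\kappa\sqrt K},\ \chi\,\frac{P\alpha}{50\kappa^3}\Big\},
\end{equation}
where $\chi=1$ if the noise covariances are proportional and $\chi=0$ if not. Our first main result is the following.

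\begin{theorem}\label{thm:exact}
Let $G\sim\cN(0,\Sigma_X)$ with any $\Sigma_X\succ0$. If $D\le D_0$, then
\begin{equation}\label{eq:exact}
\cR_\star(D)=\cR_N(D).
\end{equation}
More generally, suppose that $\Sigma_X,\Sigma_1,\dots,\Sigma_K$ are block diagonal with common blocks, and that $D$ is at most the threshold of each block, computed from that block alone. Then \eqref{eq:exact} holds, and block diagonal $B_k$ suffice.
\end{theorem}

\begin{remark}
With blocks of size one there is no restriction on $D$. Writing the diagonal entries of $B_k$ as $(1-e^{-2r_{k,p}})/\sigma_{N_{k,p}}^2$ then gives the region of \cite[Thm.~2]{ztw}.

For general matrices, let $\delta=D/P$ be the variance per coordinate and keep $\kappa$ fixed. Unlimited rates give $\delta$ of order $\alpha/K$. Theorem~\ref{thm:exact} covers all $\delta$ up to order $\alpha/\min(P,\sqrt K)$, and up to order $\alpha$ for proportional noise. At the upper end of this range the average rate per device tends to zero as $K$ grows, so the result is not confined to high resolution. The range contains feasible distortions whenever $K>\min(25\kappa^4,2P\kappa^2)$. For fewer devices it may contain none.
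\end{remark}

Our second main result has no hypothesis on the distortion or on the distribution of $G$.

\begin{theorem}\label{thm:gap}
For every distribution of $G$ with finite second moment, all $\Sigma_1,\dots,\Sigma_K\succ0$ and every $D$, we have $\conv\cR_N(D)\subseteq\cR_\star(D)$. Conversely, for every $R\in\cR_\star(D)$ there is $R'\in\conv\cR_N(D)$ with $R'_k\ge R_k$ for all $k$ and
\begin{equation}
\sum_{k=1}^K(R'_k-R_k)\le\Gamma:=\frac{3P}{2}\log(11\kappa).
\end{equation}
\end{theorem}

\begin{remark}
The term $r_k(B_k)$ is the rate that device $k$ spends on describing its own noise. A biased estimator can reduce this cost by exploiting the distribution of $G$. An unbiased one is subject to the Cram\'er--Rao bound, which does not involve that distribution. This is what makes a uniform gap possible.
\end{remark}

The restrictions in both theorems are needed. The next statement adapts the constructions of K\"orner and Marton \cite{km} and Krithivasan and Pradhan \cite{kp}. We include it only to show this necessity.

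\begin{proposition}\label{prop:ex}
Let $K=P=2$, $G\sim\cN(0,I)$ and $D=1/2$. There are noise covariances with $\kappa\to\infty$ for which the least sum rate in $\cR_\star(D)$ stays bounded, while the least sum rate in $\conv\cR_N(D)$ is at least $\frac12\log\kappa-O(1)$.
\end{proposition}

\begin{remark}\label{rem:xw}
The proof also covers the classical problem, with fixed-length codes and no unbiasedness constraint. It therefore contradicts the unrestricted statement of \cite[Thm.~1]{xuwang}. We use no result from that paper.
\end{remark}

The proofs are in the appendices. Achievability uses Berger--Tung coding \cite{berger} followed by a correction that removes the bias. Both converses start from the rate decomposition of \cite{oohama05,ptr} and from the Fisher information of the messages, as in \cite{wangchen,ekrem}. For Theorem~\ref{thm:exact}, this gives an unbiased analogue of the outer bound in \cite{ekrem}. The new step is Lemma~\ref{lem:kkt}, which shows that the semidefinite relaxation in that bound loses nothing when $D\le D_0$. For Theorem~\ref{thm:gap}, the new step is Lemma~\ref{lem:helper}. It replaces Oohama's entropy power argument by a bound valid for every source distribution. Its tool is reverse hypercontractivity, whose use in converses is due to Liu, van Handel and Verd\'u \cite{lvv} and, for relay channels, Liu and \"Ozg\"ur \cite{lo}.

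\section{Communication Efficiency of Federated Learning}
\subsection{Sum-Rate-Distortion Function}
Assume $D>\tr(\sum_k\Sigma_k^{-1})^{-1}$, so that $D$-admissible tuples exist. Let $R_{sum}(D)$ be the least sum rate in $\cR_\star(D)$. The least sum rate in $\cR_N(D)$ is
\begin{equation}
R_N(D)=\inf\Big\{\sum_kr_k(B_k)+\iota(B):\ (B_1,\dots,B_K)\text{ is $D$-admissible}\Big\}.
\end{equation}
For minibatch noise, the sum rate can be described without $D_0$ or $\kappa$.

\begin{theorem}\label{thm:sum}
If the noise covariances are proportional, then for every distribution of $G$,
\begin{equation}
R_N(D)-\tfrac P2\log2\le R_{sum}(D)\le R_N(D).
\end{equation}
If $G\sim\cN(0,\Sigma_X)$ with any $\Sigma_X\succ0$, then $R_{sum}(D)=R_N(D)$.
\end{theorem}
\begin{IEEEproof}
The upper bound is part of Theorem~\ref{thm:gap}. For the lower bound, take any code. Lemma~\ref{lem:basic} in Appendix~\ref{app:code} gives matrices $F_k$ and $J=\Delta^{-1}$ with $J\preceq F=\sum_kF_k$ and $\tr J^{-1}\le D$, such that $R_\cK\ge\sum_kr_k(F_k)+t(\cK)$.

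Let $\Sigma_k=c_k\Sigma$ and write $\check X=\Sigma^{1/2}X\Sigma^{1/2}$ for a matrix $X$. Then $L=\check J^{1/2}\check F^{-1/2}$ has norm at most one. Define $B_k$ by $\check B_k=L\check F_kL^{\mathsf T}$. These matrices sum to $J$, and the ordered eigenvalues of $\check B_k$ are at most those of $\check F_k$. So the tuple is $D$-admissible and $r_k(B_k)\le r_k(F_k)$. Finally, $t(\cK)\ge\iota(J)-\frac P2\log2$ by \eqref{eq:zamir} with $T=J$. For Gaussian $G$ we have $t(\cK)\ge\iota(J)$ by \eqref{eq:tlow}.
\end{IEEEproof}

\begin{corollary}\label{cor:iso}
Let $\Sigma_k=\sigma_N^2I$ for all $k$, and let $\delta=D/P>\sigma_N^2/K$. For every distribution of $G$,
\begin{equation}
0\le-\frac{KP}{2}\log\Big(1-\frac{\sigma_N^2}{K\delta}\Big)+I(G;G+\sqrt\delta Z)-R_{sum}(D)\le\frac P2\log2 .
\end{equation}
\end{corollary}
\begin{IEEEproof}
For the left inequality take $B_k=I/(K\delta)$. For the right one, Lemma~\ref{lem:basic} gives $\tr F\ge P/\delta$. Apply Jensen's inequality to the $KP$ eigenvalues of the $F_k$, and use \eqref{eq:tiso}.
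\end{IEEEproof}

\subsection{Cost per Iteration of Minibatch SGD}
The convex and non-convex analyses in \cite{ztw} charge $R_{sum}(D)$ for each iteration. Corollary~\ref{cor:iso} extends the formula used there to every gradient distribution. One replaces the Gaussian capacity term by $I(G;G+\sqrt\delta Z)$, and the result is correct to half a bit per dimension.

For general noise, $r_k(F_k)\ge\frac\alpha2\tr F_k$, so Lemma~\ref{lem:basic} gives $R_{sum}(D)\ge P\alpha/(2\delta)$. Theorem~\ref{thm:gap} then yields
\begin{equation}
1\le\frac{R_N(D)}{R_{sum}(D)}\le1+\frac{3\delta}{\alpha}\log(11\kappa).
\end{equation}
Thus, when the target variance is well below the noise of a single device, no unbiased compressor saves more than a small fraction of the Berger--Tung rate.

\section{Conclusion}
We determined the rate region of unbiased gradient aggregation for arbitrary Gaussian covariance matrices below an explicit distortion threshold. For arbitrary gradient distributions and distortions, we determined it within a total gap independent of the number of devices. The exact region above the threshold remains open, and Proposition~\ref{prop:ex} shows that it can differ from $\cR_N(D)$. We have not optimized the constants, and our converses require Gaussian noise.

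\appendices
\section{Preliminaries and Achievability}
\subsection{Properties of $\iota$}
Call $T^{1/2}G+Z$ an observation of precision $T$. Two observations with independent noises and precisions $T,T'$ have a sufficient statistic of precision $T+T'$. Hence $\iota$ is nondecreasing and $\cA\mapsto\iota(B_\cA)$ is submodular. So \eqref{eq:poly} is a contra-polymatroid \cite{edmonds}. Each of its points dominates a convex combination of vertices. Up to relabelling the devices, a vertex has the form
\begin{equation}\label{eq:vertex}
R_k=r_k(B_k)+\iota(B_{\cT_{k-1}})-\iota(B_{\cT_k}),\qquad \cT_k=\{k+1,\dots,K\}.
\end{equation}

We also use Zamir's rate-loss argument \cite{zamir}. Let $\hat G^n$ be a function of a random element $V$, and let
\begin{equation}\label{eq:Delta}
\Delta=\frac1n\sum_{i=1}^n\E(\hat G[i]-G[i])(\hat G[i]-G[i])^{\mathsf T}.
\end{equation}
Let $O^n$ observe $G^n$ with precision $T$ and fresh noise. The maximum entropy bound for $O^n-T^{1/2}\hat G^n$ gives $I(G^n;O^n|V)\le\frac n2\log\det(I+T\Delta)$. Therefore
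\begin{equation}\label{eq:zamir}
\iota(T)\le\tfrac1nI(G^n;V,O^n)\le\tfrac1nI(G^n;V)+\tfrac12\log\det(I+T\Delta).
\end{equation}
Take $V$ to be an observation of precision $bI$. Alternatively, take $V$ of precision $B\succ0$ and $T=(c-1)B$. For $b>0$ and $c\ge1$, these choices give
\begin{equation}\label{eq:iota}
\iota(T)\le\iota(bI)+\frac P2\log\Big(1+\frac{\tr T}{Pb}\Big),\qquad \iota(cB)\le\iota(B)+\frac P2\log c .
\end{equation}

\subsection{Removing the Bias}
The next lemma uses a randomized correction of the kind familiar in Monte Carlo estimation \cite{rg}.

\begin{lemma}\label{lem:debias}
On blocks of a fixed length, let each device compute an integer index $W_k$ with $H(W_k|S)<\infty$. Let $G^\circ$ be a function of the indices and the seed that satisfies \eqref{eq:unb} with distortion strictly below $D$. Suppose that over $L$ independent repetitions, messages of rates $R_k$ let the server recover all $L$ values of $G^\circ$ with probability tending to one. Then $R\in\cR_\star(D)$.
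\end{lemma}
\begin{IEEEproof}
Write $G^\circ$ also for the concatenation of the $L$ values. Then $\|G^\circ\|^2/L$ converges in $L^1$ to a constant. Fix $c$ above that constant. Let $\tilde G$ be the server's guess if its squared norm is at most $cL$, and zero otherwise. Then $\Pr(\tilde G\ne G^\circ)\to0$, and uniform integrability gives $\E\|G^\circ-\tilde G\|^2=o(L)$.

Add an independent Bernoulli($\epsilon$) variable $\zeta$ to the seed. When $\zeta=1$, the devices also send all their indices with a prefix code. This costs rate $O(\epsilon)$. The server outputs
\[
\hat G=\tilde G+\frac\zeta\epsilon(G^\circ-\tilde G).
\]
The mean of $\hat G$ over $\zeta$ is $G^\circ$, so $\hat G$ is exactly unbiased. Its total squared error exceeds that of $G^\circ$ by $(\epsilon^{-1}-1)\E\|G^\circ-\tilde G\|^2=o(L)$. Let $L\to\infty$ and then $\epsilon\to0$.
\end{IEEEproof}

\subsection{Proof that $\conv\cR_N(D)\subseteq\cR_\star(D)$}
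It suffices to treat the vertex \eqref{eq:vertex} of a tuple with $\tr B^{-1}<D$. Indeed, a small increase of every $B_k$ makes this inequality strict. By monotonicity and \eqref{eq:iota}, it raises the bounds in \eqref{eq:poly} by arbitrarily little.

Let $U_k=B_k^{1/2}G_k+V_k$, with independent $V_k\sim\cN(0,I-B_k^{1/2}\Sigma_kB_k^{1/2})$. Then $U_k$ observes $G$ with precision $B_k$, and \eqref{eq:vertex} equals $I(G_k;U_k)-I(U_k;U_{\cT_k})$, where $U_{\cT_k}=(U_{k+1},\dots,U_K)$. The estimate $G^\circ=B^{-1}\sum_kB_k^{1/2}U_k$ equals $G$ plus independent $\cN(0,B^{-1})$ noise.

Apply the strong functional representation lemma \cite[Thm.~1]{sfrl} to $m$ copies. It gives a seed $S_k$, independent of $G_k^m$, such that $U_k^m$ can be realized as a function of $(G_k^m,S_k)$ with $H(U_k^m|S_k)\le mI(G_k;U_k)+O(\log m)$. Take the seeds independent, and let $W_k$ index the countably many values of $U_k^m$ given $S_k$. Since $G_k^m$ has a positive density, the simulated channel is correct for Lebesgue-almost every input. Hence $G^\circ$ is unbiased for every $g^m$.

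Because $S_k$ is independent of $U_{\cT_k}^m$,
\[
H(W_k|S_k,U_{\cT_k}^m)=H(W_k|S_k)-I(W_k,S_k;U_{\cT_k}^m)\le mI(G_k;U_k)-mI(U_k;U_{\cT_k})+O(\log m).
\]
Random binning \cite{sw}, decoded in the order $K,\dots,1$, delivers the indices at any rates above these conditional entropies. Apply Lemma~\ref{lem:debias} and let $m\to\infty$.\hfill\IEEEQED

\section{Bounds for an Arbitrary Code}\label{app:code}
Fix a code that satisfies \eqref{eq:unb} with rates $R$. Let $\Delta$ be as in \eqref{eq:Delta}, so $\tr\Delta\le D$. Write $M_\cA=(M_k)_{k\in\cA}$, and define
\begin{align*}
\rho_k&=\tfrac1nH(M_k|G^n,S),& t(\cA)&=\tfrac1nI(G^n;M_\cA|S),\\
\xi_k[i]&=\Sigma_k^{-1}\E\big[N_k[i]\mid M_k,G^n,S\big],& F_k&=\tfrac1n\textstyle\sum_i\E\,\xi_k[i]\xi_k[i]^{\mathsf T}.
\end{align*}
The vector $\xi_k[i]$ is the score of $M_k$: the gradient of $\log\Pr(M_k=m|g^n,s)$ with respect to $g[i]$. Given $(G^n,S)$, the pairs $(N_k^n,M_k)$ are independent across $k$, and the scores have mean zero. Put $F=F_\cK$.

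\begin{lemma}\label{lem:basic}
We have $0\preceq F_k\prec\Sigma_k^{-1}$ and $e_k:=\rho_k-r_k(F_k)\ge0$. Moreover,
\begin{equation}\label{eq:basic}
R_\cA\ge\sum_{k\in\cA}\rho_k+t(\cK)-t(\cA^c)\quad\forall\cA\subseteq\cK,\qquad\text{and}\qquad\begin{pmatrix}\Delta&I\\I&F\end{pmatrix}\succeq0 .
\end{equation}
In particular, $\Delta\succ0$ and $F\succeq\Delta^{-1}$.
\end{lemma}
\begin{IEEEproof}
The rate bound follows from $nR_\cA\ge H(M_\cA|M_{\cA^c},S)=I(G^n;M_\cA|M_{\cA^c},S)+\sum_{k\in\cA}H(M_k|G^n,S)$.

The average conditional covariance of $N_k[i]$ given $(M_k,G^n,S)$ is $\Sigma_k-\Sigma_kF_k\Sigma_k$. Also $n\rho_k=I(N_k^n;M_k|G^n,S)<\infty$. The maximum entropy bound shows that this covariance is nonsingular and that $\rho_k\ge r_k(F_k)$.

The laws of the observations form an exponential family in $g^n$, so the first identity in \eqref{eq:unb} may be differentiated under the integral. This gives $\E(\hat G[i]-G[i])(\sum_k\Sigma_k^{-1}N_k[i])^{\mathsf T}=I$. Conditioning on $(M_\cK,G^n,S)$ replaces the second factor by $\sum_k\xi_k[i]$. The block matrix in \eqref{eq:basic} is therefore the average second moment of the pair $(\hat G[i]-G[i],\sum_k\xi_k[i])$.
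\end{IEEEproof}

With $\delta=D/P$, $V=(M_\cK,S)$ and $T=I/\delta$, inequality \eqref{eq:zamir} gives
\begin{equation}\label{eq:tiso}
t(\cK)\ge\iota(I/\delta)-\tfrac P2\log2 .
\end{equation}

\section{Proof of Theorem~\ref{thm:exact}}
Only the converse remains. For a single Gaussian block, consider the following constraints on matrices $0\preceq B_k\prec\Sigma_k^{-1}$ and $\Delta\succ0$:
\begin{align}
&r_k(B_k)\le R_k\quad\forall k,\label{eq:c1}\\
&u(\cA):=\sum_{k\in\cA}\big(r_k(B_k)-R_k\big)+\iota(\Delta^{-1})-\iota(B_{\cA^c})\le0\quad\forall\cA\subseteq\cK,\label{eq:c2}\\
&\Delta^{-1}\preceq B,\qquad\tr\Delta\le D.\label{eq:c3}
\end{align}

\begin{lemma}\label{lem:kkt}
Suppose \eqref{eq:c1}--\eqref{eq:c3} are feasible and $D\le D_0$. Then for every $\epsilon>0$, the point $R+(\epsilon,\dots,\epsilon)$ lies in $\cP(B_1,\dots,B_K)$ for some $D$-admissible tuple.
\end{lemma}

\subsection{Reduction to Lemma~\ref{lem:kkt}}
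Fix a code. A superscript $(j)$ marks the $j$th block of a vector, the $j$th diagonal block of a matrix, or a function computed for that block. We omit the superscript $n$. Put
\[
t^{(j)}(\cA)=\tfrac1nI(G^{(j)};M_\cA|G^{(1)},\dots,G^{(j-1)},S).
\]
These functions are nondecreasing in $\cA$ and sum to $t(\cA)$. We claim that
\begin{align}
t^{(j)}(\cK)&\ge\iota^{(j)}\big((\Delta^{(j)})^{-1}\big),\label{eq:tlow}\\
t^{(j)}(\cA)&\le\iota^{(j)}(F_\cA^{(j)}).\label{eq:tup}
\end{align}

For \eqref{eq:tlow} we argue as in \cite{ztw,ztwx}. The blocks are independent, so $nt^{(j)}(\cK)\ge I(G^{(j)};\hat G^{(j)})$. By unbiasedness, the error is uncorrelated with $G$. The estimator $\Sigma_X^{(j)}(\Sigma_X^{(j)}+\Delta^{(j)})^{-1}\hat G^{(j)}[i]$ therefore has average error matrix $((\Sigma_X^{(j)})^{-1}+(\Delta^{(j)})^{-1})^{-1}$. The maximum entropy bound gives \eqref{eq:tlow}.

For \eqref{eq:tup}, conditioning on all the other blocks can only increase the mutual information, again by independence. Given those blocks, $M_\cA$ and $S$, the density of $G^{(j)}$ has score components $-(\Sigma_X^{(j)})^{-1}G^{(j)}[i]+\sum_{k\in\cA}\xi_k^{(j)}[i]$. Their average second moment is $\Omega=(\Sigma_X^{(j)})^{-1}+F_\cA^{(j)}$. The Gaussian logarithmic Sobolev inequality \cite{gross} states that a smooth density on $\mathbb R^d$ with finite variance and score $\sigma$ has entropy at least
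\[
\tfrac12\log\det(2\pi eC)+\tfrac d2-\tfrac12\E\,\sigma^{\mathsf T}C\sigma\qquad\text{for every }C\succ0.
\]
Take $C=I_n\otimes\Omega^{-1}$ and average. The conditional entropy of $G^{(j)}$ is then at least $\frac n2\log\det(2\pi e\,\Omega^{-1})$, which proves \eqref{eq:tup}.

Fischer's inequality for $\Sigma_k^{-1}-F_k$ gives $r_k(F_k)\ge\sum_jr_k^{(j)}(F_k^{(j)})$. Lemma~\ref{lem:basic} now yields $R_\cA\ge\sum_jh_j(\cA)$, where
\[
h_j(\cA)=\sum_{k\in\cA}r_k^{(j)}(F_k^{(j)})+\Big[\iota^{(j)}\big((\Delta^{(j)})^{-1}\big)-\iota^{(j)}(F_{\cA^c}^{(j)})\Big]^+ .
\]
A principal submatrix in \eqref{eq:basic} shows that $(\Delta^{(j)})^{-1}\preceq F^{(j)}$, so $h_j(\emptyset)=0$. The positive part of a nondecreasing supermodular function is supermodular, so $h_j$ is supermodular. The polyhedron of a sum of such functions is the Minkowski sum of their polyhedra \cite{edmonds}. Thus $R=\sum_jR^{(j)}$ with $R_\cA^{(j)}\ge h_j(\cA)$ for all $\cA$.

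Consequently \eqref{eq:c1}--\eqref{eq:c3} are feasible in block $j$, with rates $R^{(j)}$ and distortion $\tr\Delta^{(j)}\le D$. Apply Lemma~\ref{lem:kkt} in each block and take direct sums of the resulting matrices. The distortions add up to at most $D$. Letting $\epsilon\to0$ gives $R\in\cR_N(D)$.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:kkt}}
Replace each $R_k$ by $R_k+\epsilon$, and minimize $\sum_kr_k(B_k)$ subject to \eqref{eq:c1}--\eqref{eq:c3}. The feasible set is compact, so a minimizer exists. Write $J=\Delta^{-1}$ and $Q=\Sigma_X^{-1}$. It suffices to show that $B=J$ at the minimizer, since \eqref{eq:c2} then becomes \eqref{eq:poly}.

\emph{Step 1: optimality conditions.} The program is convex in $(B_1,\dots,B_K,\Delta)$. Indeed, $r_k$ is convex, $\iota$ is concave, and matrix inversion is convex. Also $\iota(\Delta^{-1})$ is convex, because it equals $-\frac12\log\det(\Sigma_X-\Sigma_X(\Sigma_X+\Delta)^{-1}\Sigma_X)$ plus a constant. To obtain a strictly feasible point, start from a point feasible for the original rates, move each $B_k$ slightly towards $\Sigma_k^{-1}$, and then shrink $\Delta$ slightly. By Slater's condition, the optimal multipliers form a nonempty compact set.

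Denote the multipliers of \eqref{eq:c1} by $\nu_k$, those of \eqref{eq:c2} by $w_\cA$, and those of \eqref{eq:c3} by $\Lambda/2\succeq0$ and $\lambda/2$. Choose optimal multipliers that maximize $\sum w_\cA|\cA|^2$. Then the sets with $w_\cA>0$ form a chain. Otherwise, move some weight from two incomparable sets to their union and intersection. Since $u$ is supermodular at every point, the Lagrangian does not decrease anywhere. The new multipliers are thus optimal, and they have a larger value of $\sum w_\cA|\cA|^2$.

Put
\[
\theta=\sum_\cA w_\cA,\qquad\mu_k=1+\nu_k+\sum_{\cA\ni k}w_\cA,\qquad E_\cA=(Q+B_{\cA^c})^{-1},\qquad\Psi_k=\Lambda+\sum_{\cA\not\ni k}w_\cA E_\cA .
\]
Stationarity and complementary slackness give
\begin{align}
&\Psi_k\preceq\mu_k(\Sigma_k^{-1}-B_k)^{-1},\qquad\Psi_kB_k=\mu_k(\Sigma_k^{-1}-B_k)^{-1}B_k,\label{eq:k1}\\
&\lambda J^{-2}=\Lambda+\theta(Q+J)^{-1},\qquad\Lambda(B-J)=0.\label{eq:k2}
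\end{align}
Assume from now on that $B\ne J$, so that $\Lambda$ is singular. We show that $P\ge2$ and that $D$ exceeds every term in \eqref{eq:D0}.

\emph{Step 2: bounds on the multipliers.} If $\theta=0$, then \eqref{eq:k2} forces $\Lambda=0$. Then \eqref{eq:k1} forces $B_k=0$ for all $k$, contradicting \eqref{eq:c3}. So $\theta>0$.

Let $\cA_0$ be the smallest set of the chain. From $u(\cA_0)=0$ and \eqref{eq:c1} we get $\iota(B_{\cA_0^c})\le\iota(J)<\iota(B)$. Hence $B_k\ne0$ for some $k\in\cA_0$. This device has $\Psi_k=\Lambda$ and $\mu_k\ge1+\theta$. For a unit vector $v$ in the range of $B_k$, \eqref{eq:k1} gives $v^{\mathsf T}\Lambda v\ge\mu_k\alpha$. Thus
\begin{equation}\label{eq:ell}
\ell:=\|\Lambda\|\ge(1+\theta)\alpha .
\end{equation}
If $P=1$, this contradicts the singularity of $\Lambda$, and the proof is complete.

Let $y=\|B\|$, so that $P/D\le\|J\|\le y\le K/\alpha$. For a nonzero $v$ in the kernel of $\Lambda$, \eqref{eq:k2} gives $\lambda v^{\mathsf T}J^{-2}v\le\theta v^{\mathsf T}J^{-1}v\le\theta y\,v^{\mathsf T}J^{-2}v$. Hence
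\begin{equation}\label{eq:lam}
\lambda\le\theta y\le\ell y/\alpha .
\end{equation}
Define
\begin{equation}\label{eq:Xi}
\Xi=\sum_k\Psi_kB_k=\Lambda J+\sum_\cA w_\cA E_\cA B_{\cA^c}.
\end{equation}
We have $\tr\Lambda J<\lambda D$ by \eqref{eq:k2}, and $\tr E_\cA B_{\cA^c}\le P$. Therefore
\begin{equation}\label{eq:trXi}
\tr\Xi<\lambda D+\theta P\le\frac\ell\alpha(yD+P).
\end{equation}
With $\tilde B_k=\Sigma_k^{1/2}B_k\Sigma_k^{1/2}$, the equality in \eqref{eq:k1} reads
\begin{equation}\label{eq:white}
\Sigma_k^{-1/2}\Psi_kB_k\Sigma_k^{1/2}=\mu_k(I-\tilde B_k)^{-1}\tilde B_k\succeq\mu_k\tilde B_k .
\end{equation}

\emph{Step 3: the first threshold.} Let $b_k=\|\tilde B_k\|\ge\alpha\|B_k\|$. The inequality in \eqref{eq:k1} gives $\ell\le\|\Psi_k\|\le\beta\mu_k/(1-b_k)$. By \eqref{eq:white},
\[
\tr\Psi_kB_k\ge\frac{\mu_kb_k}{1-b_k}\ge\frac\ell\kappa\|B_k\| .
\]
Sum over $k$, and use \eqref{eq:trXi} and $P\le yD$. This gives $y<2\kappa yD/\alpha$, that is, $D>\alpha/(2\kappa)$.

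\emph{Step 4: the second threshold.} Put $x=\sqrt{y/\alpha}$, and let $s$ be a unit vector with $\Lambda s=\ell s$. By \eqref{eq:k2}, $Bs=Js$ and $J\Lambda J\preceq\lambda I$. With \eqref{eq:lam} we obtain
\begin{equation}\label{eq:x}
\|\Lambda J\|\le\sqrt{\ell\lambda}\le\ell x,\qquad s^{\mathsf T}Bs=\ell^{-1}s^{\mathsf T}\Lambda Js\le x .
\end{equation}
Split the devices into $\mathcal C=\{k:\mu_k<\ell/(2\beta)\}$ and $\mathcal E=\cK\setminus\mathcal C$. From $\ell ss^{\mathsf T}\preceq\mu_k(\Sigma_k^{-1}-B_k)^{-1}$ we get $s^{\mathsf T}(\Sigma_k^{-1}-B_k)s\le\mu_k/\ell$. For $k\in\mathcal C$, this gives $s^{\mathsf T}B_ks\ge1/(2\beta)\ge\|B_k\|/(2\kappa)$. Hence
\begin{equation}\label{eq:cheap}
\|B_{\mathcal C}\|\le2\kappa x .
\end{equation}
For $k\in\mathcal E$, \eqref{eq:white} gives $\tr\Psi_kB_k\ge\ell\tr B_k/(2\kappa)$. Therefore
\[
\frac{P^2}{D}\le\tr J\le\tr B\le\frac{2\kappa}{\alpha}(yD+P)+2\kappa Px .
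\]
Let $z=D\sqrt K/(P\alpha)$. Since $y\le K/\alpha$, the last display implies $1\le2\kappa(z^2+2z)$. The right side is at most $22/25$ when $z\le1/(5\kappa)$. So $D>P\alpha/(5\kappa\sqrt K)$.

\emph{Step 5: proportional noise.} Let $\Sigma_k=c_k\Sigma$. Summing \eqref{eq:white} shows that $\Sigma^{-1/2}\Xi\Sigma^{1/2}$ is symmetric and dominates $\frac{\ell}{2\beta}(\min_kc_k)\Sigma^{1/2}B_{\mathcal E}\Sigma^{1/2}$. Its norm is the spectral radius of $\Xi$, which is at most $\|\Xi\|$. Since $\alpha=\lambda_{\min}(\Sigma)\min_kc_k$, we obtain
\begin{equation}\label{eq:exp}
\|B_{\mathcal E}\|\le2\kappa\|\Xi\|/\ell .
\end{equation}

We next bound the last sum in \eqref{eq:Xi}. If it is nonzero, let $\cA_1$ be the largest set of the chain with $B_{\cA_1^c}\ne0$, and put $H=\sum_{\cA\subseteq\cA_1}w_\cA E_\cA\succ0$. From $u(\cK)\le0=u(\cA_1)$ we get $\sum_{k\notin\cA_1}(R_k-r_k(B_k))\ge\iota(B_{\cA_1^c})>0$. So some $k\notin\cA_1$ has $\nu_k=0$, and hence $\mu_k\le1+\theta$. For this $k$,
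\[
H\preceq\Psi_k\preceq\mu_k(\Sigma_k^{-1}-B_k)^{-1}\qquad\text{and}\qquad H\preceq\theta(Q+B_k)^{-1}.
\]
Inverting and adding gives $\Sigma_k^{-1}\preceq(\mu_k+\theta)H^{-1}$. Thus $\|H\|\le(1+2\theta)\beta\le2\kappa\ell$ by \eqref{eq:ell}. Since $B_{\cA^c}E_\cA B_{\cA^c}\preceq B$, the Cauchy--Schwarz inequality gives
\[
\Big\|\sum_{\cA\subseteq\cA_1}w_\cA E_\cA B_{\cA^c}\Big\|\le\sqrt{\|H\|\,\theta y}\le\sqrt{2\kappa}\,\ell x .
\]
Combining this with \eqref{eq:Xi} and \eqref{eq:x}--\eqref{eq:exp} yields $y\le2\kappa(2+\sqrt{2\kappa})\sqrt{y/\alpha}$. Hence $y<50\kappa^3/\alpha$, and $D\ge P/y>P\alpha/(50\kappa^3)$.

Steps 3--5 give $D>D_0$, a contradiction. So $B=J$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:gap}}
Only the converse remains. Fix a code, keep the notation of Appendix~\ref{app:code}, and put $\epsilon_k=1-\exp(-2e_k/P)$ and $\epsilon_\cA=\sum_{k\in\cA}\epsilon_k$.

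\subsection{The Information Carried by a Set of Devices}
\begin{lemma}\label{lem:helper}
For every distribution of $G$ and every $\cA\subseteq\cK$,
\[
t(\cA)\le\iota\Big(4F_\cA+\frac{8\epsilon_\cA+4}{\alpha}I\Big)+P .
\]
\end{lemma}
\begin{IEEEproof}
Let $\tau=(8\epsilon_\cA+4)/\alpha$ and $T=4F_\cA+\tau I$. Let $V=G^n+Y$, where $Y$ has i.i.d.\ $\cN(0,T^{-1})$ letters and is independent of everything else. The messages are independent given $(G^n,S)$, so
\begin{equation}\label{eq:split}
nt(\cA)\le I(G^n;V)+I(G^n;M_\cA|V,S)\le n\iota(T)+\sum_{k\in\cA}I(G^n;M_k|V,S).
\end{equation}
Fix $k\in\cA$. Put $\eta=2/(\alpha\tau)\le\frac12$ and $C=T^{-1}/\eta\preceq\frac\alpha2I$. Write $N_k^n=N'+N''$, with independent parts whose letters are i.i.d.\ $\cN(0,C)$ and $\cN(0,\Sigma_k-C)$.

\emph{Step 1.} We first show that
\begin{equation}\label{eq:rh}
I(G^n;M_k|V,S)\le\frac{\eta}{1-\eta}\,I(N';M_k|G^n,S).
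\end{equation}
Let $p(m|g^n,s)$ be the conditional law of $M_k$. Let $q(m|v,s)$ be the probability that the encoder outputs $m$ when its input is $v$ plus i.i.d.\ $\cN(0,\Sigma_k-T^{-1})$ noise. Conditional entropy is at most cross entropy, so
\[
I(G^n;M_k|V,S)\le-\E\log\frac{q(M_k|G^n+Y,S)}{p(M_k|G^n,S)}.
\]
Fix $(m,g^n,s)$ with $p(m|g^n,s)>0$. Let $\gamma$ be the law of $N'$, and let $f$ be the density with respect to $\gamma$ of the conditional law of $N'$ given $(m,g^n,s)$. By Bayes' rule, the ratio above equals $(\mathsf Uf)(Y/\sqrt\eta)$, where
\[
(\mathsf Uf)(z)=\int f(\sqrt\eta\,z+\sqrt{1-\eta}\,z')\,d\gamma(z').
\]
The vector $Y/\sqrt\eta$ has law $\gamma$ and is independent of $(M_k,G^n,S)$. Borell's reverse hypercontractive inequality \cite{borell}, with exponents $0$ and $1-\eta$, is the first inequality in
\[
\int\log\mathsf Uf\,d\gamma\ \ge\ \frac1{1-\eta}\log\int f^{1-\eta}d\gamma\ \ge\ -\frac\eta{1-\eta}\int f\log f\,d\gamma .
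\]
The second is Jensen's inequality for the probability measure $f\,d\gamma$. Averaging over $(m,g^n,s)$ proves \eqref{eq:rh}.

\emph{Step 2.} Compare the conditional law of $N_k^n$ given $(M_k,G^n,S)$ with the Gaussian law that has the same mean and covariance $I_n\otimes(\Sigma_k-\Sigma_kF_k\Sigma_k)$. Their expected relative entropy is $ne_k$. Pass both laws through the Gaussian kernel from $N_k^n$ to $N'$. The Gaussian law becomes one with covariance $I_n\otimes(C-CF_kC)$, and $C-CF_kC$ is also the average conditional covariance of a letter of $N'$. Data processing gives
\[
\tfrac n2\log\det\big(2\pi e(C-CF_kC)\big)-h(N'|M_k,G^n,S)\le ne_k .
\]
The eigenvalues of $CF_k$ lie in $[0,\frac12]$. Hence
\[
\tfrac1nI(N';M_k|G^n,S)\le-\tfrac12\log\det(I-CF_k)+e_k\le\tr CF_k+e_k .
\]
With \eqref{eq:rh}, this gives $\frac1nI(G^n;M_k|V,S)\le2\tr T^{-1}F_k+4e_k/(\alpha\tau)$.

\emph{Step 3.} If $e_k\le P/2$, then $e_k\le P\epsilon_k$. Otherwise $\epsilon_k>\frac12$, and we use instead
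\[
\tfrac1nI(G^n;M_k|V,S)\le\tfrac1nI(G^n;G_k^n|V)\le\tfrac12\log\det(I+\Sigma_k^{-1}T^{-1})\le\frac{P}{2\alpha\tau}.
\]
In both cases, $\frac1nI(G^n;M_k|V,S)\le2\tr T^{-1}F_k+4P\epsilon_k/(\alpha\tau)$. The sum over $k\in\cA$ is at most $P/2+P/2$. Substitute this in \eqref{eq:split}.
\end{IEEEproof}

\subsection{Construction of Gaussian Test Channels}
Fix any ordering of the devices, and label them $1,\dots,K$ in that order. We construct a $D$-admissible tuple $(B'_1,\dots,B'_K)$ such that, for every $k=1,\dots,K$,
\begin{equation}\label{eq:goal}
\sum_{j\le k}r_j(B'_j)+\iota(B')-\iota(B'_{\cT_k})\le\sum_{j\le k}\rho_j+t(\cK)-t(\cT_k)+\Gamma .
\end{equation}

Start with $B_k=F_k+\epsilon_k(\Sigma_k^{-1}-F_k)$, for which $r_k(B_k)=\rho_k$. Then replace $B_K$ by $\frac12(B_K+\Sigma_K^{-1})$, which raises $r_K$ by $\frac P2\log2$. Now $B_k\succeq F_k$ and $B_k\succeq\epsilon_kI/\beta$ for all $k$, and $B_K\succeq I/(2\beta)$. So if $K\in\cA$, the matrix in Lemma~\ref{lem:helper} is at most $20\kappa B_\cA$. Every nonempty $\cT_k$ contains $K$, and \eqref{eq:iota} gives
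\begin{equation}\label{eq:help2}
t(\cT_k)\le\iota(B_{\cT_k})+\tfrac P2\log(20e^2\kappa)\qquad\text{for all }k.
\end{equation}

\emph{Case 1: $\tr B\le\kappa P/\delta$.} Take $B'_k=B_k$. This tuple is $D$-admissible, since $B\succeq F\succeq\Delta^{-1}$. By \eqref{eq:iota} and \eqref{eq:tiso}, $\iota(B)\le t(\cK)+\frac P2\log(4\kappa)$. The total loss in \eqref{eq:goal} is at most $\frac P2\log(160e^2\kappa^2)\le\Gamma$.

\emph{Case 2: $\tr B>\kappa P/\delta$.} Let $\bar B_k=\gamma_k\Sigma_k^{-1}$, where $\gamma_k=\tr(\Sigma_kB_k)/P<1$. Jensen's inequality gives $r_k(\bar B_k)\le r_k(B_k)$. Also $\bar B_k\succeq\frac{\tr B_k}{\kappa P}I$. Therefore $\tr\bar B^{-1}<D$, and \eqref{eq:iota} gives
\begin{equation}\label{eq:iso}
\iota(B_{\cT_k})\le\iota(\bar B_{\cT_k})+\tfrac P2\log(2\kappa).
\end{equation}
Lower $\gamma_1$ continuously to zero, then $\gamma_2$, and so on. Stop when the current matrices $B'_k$ satisfy $\tr(B')^{-1}=D$. The matrix $B'$ has condition number at most $\kappa$, and its least eigenvalue is at most $1/\delta$. So $B'\preceq\kappa I/\delta$, and \eqref{eq:iota} and \eqref{eq:tiso} give
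\begin{equation}\label{eq:top}
\iota(B')\le t(\cK)+\tfrac P2\log(2\kappa).
\end{equation}
For each $k$, either $B'_{\cT_k}=B'$ or $B'_{\cT_k}=\bar B_{\cT_k}$. In the first situation, \eqref{eq:goal} holds because $t(\cK)\ge t(\cT_k)$. In the second, \eqref{eq:help2}--\eqref{eq:top} and the change to $B_K$ give a total loss of at most $\frac P2\log(160e^2\kappa^3)$. This is at most $\Gamma$, since $160e^2<11^3$.

\subsection{Completion of the Proof}
Let $\mu\in[0,1]^K$, and order the devices so that $\mu_1\ge\dots\ge\mu_K\ge\mu_{K+1}:=0$. Let $R''\in\cR_N(D)$ be the vertex \eqref{eq:vertex} of the tuple just constructed. By \eqref{eq:goal} and \eqref{eq:basic}, $\sum_{j\le k}R''_j\le\sum_{j\le k}R_j+\Gamma$ for every $k$. Multiply by $\mu_k-\mu_{k+1}$ and sum over $k$ to get
\begin{equation}\label{eq:support}
\inf_{R''\in\cR_N(D)}\mu^{\mathsf T}R''\le\mu^{\mathsf T}R+\Gamma .
\end{equation}
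By taking limits, \eqref{eq:support} holds for every $R\in\cR_\star(D)$.

Suppose that the compact convex set $\{R':R'\ge R,\ \sum_k(R'_k-R_k)\le\Gamma\}$ is disjoint from $\conv\cR_N(D)$. Then a hyperplane separates the two sets strictly. Its normal $\mu$ is nonnegative, because $\cR_N(D)$ is nonempty and closed under increasing coordinates. Scaling so that $\max_k\mu_k=1$ contradicts \eqref{eq:support}.\hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:ex}}
Write $G=(X_1,X_2)^{\mathsf T}$. For $a>1$, let $u_1=(1,a)^{\mathsf T}$, $u_2=(0,a)^{\mathsf T}$ and $U=[u_1\ u_2]$. Set
\[
\Sigma_1^{-1}=12\,U\,\mathrm{diag}(1,10^{-4})\,U^{\mathsf T},\qquad\Sigma_2^{-1}=12\,U\,\mathrm{diag}(10^{-4},1)\,U^{\mathsf T}.
\]
Then $u_k^{\mathsf T}N_k$ has variance $1/12$, and $\kappa=\Theta(a^2)$.

\emph{A code with bounded rate.} Quantize $u_1^{\mathsf T}G_1$, $u_2^{\mathsf T}G_2$ and $u_2^{\mathsf T}G_2/a$ with unit step and independent subtractive uniform dithers. Call the integer indices $W_1$, $W_2$ and $W_2'$. After the dithers are subtracted, $(W_1-W_2,W_2')$ is an unbiased estimate of $(X_1,X_2)$. Its distortion is $\frac5{12}+\frac1{12a^2}<\frac12$. The integers $W_1-W_2$ and $W_2'$ have second moments, and hence entropies, bounded uniformly in $a$.

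Over $L$ repetitions, the sequence of differences lies with probability tending to one in a set of at most $\exp(L(H(W_1-W_2)+\epsilon))$ vectors with entries in $[-L,L]$. Let both devices apply the same uniformly random linear map modulo a prime in $(2L,4L]$, of rate $H(W_1-W_2)+2\epsilon$, to their sequences of $W_1$ and $W_2$. The difference of the two results identifies the sequence of differences with probability tending to one. Device 2 also describes its sequence of $W_2'$ at rate $H(W_2')+\epsilon$. By Lemma~\ref{lem:debias}, the least sum rate in $\cR_\star(1/2)$ is $O(1)$. For the classical problem, use the truncated output $\tilde G$ from that lemma and fix a good value of the seed.

\emph{Gaussian Berger--Tung coding.} Both $\tr B^{-1}\le\frac12$ and the classical constraint $\tr(I+B)^{-1}\le\frac12$ imply that the entry $[B]_{11}$ is at least $1$. Write $B=UCU^{\mathsf T}$. Then $[C]_{11}=[B]_{11}\ge1$, and $0\preceq B_k\preceq\Sigma_k^{-1}$ gives $|[C]_{12}|\le0.24$. Hence
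\[
[B]_{22}=a^2\big([C]_{11}+2[C]_{12}+[C]_{22}\big)\ge a^2/2 .
\]
The sum rate is therefore at least $\iota(B)\ge\frac12\log(1+a^2/2)=\frac12\log\kappa-O(1)$.\hfill\IEEEQED

\end{document}
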